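\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[ruled,noend,noline]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Looking Both Ways: A Short Proof of\\ Sublinear-Time Approximation for Dense $r$-CSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Yaroslavtsev's theorem on $n$-variable constraint satisfaction problems of fixed arity $r$. Over a fixed alphabet, and with constant-time access to payoffs in $[0,1]$, an assignment with expected additive error $O(\eps n^r)$ can be found in time $O(n/\eps^2)+2^{O(1/\eps^2)}$. The proof consists of a telescoping sum, one exponential moment bound and a standard sampling test.

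For an alphabet of size $k$ we obtain time $O(nk/\eps^2)+2^{O(\log k/\eps^2)}$ and expected error $O(\eps\sqrt{\log k}\,n^r)$. The original statement has $k^4$ in the first term and displays no dependence on $k$ in the error. Our bound matches the known correction of that statement, and at this running time some dependence on $k$ in the error is necessary under the randomized exponential time hypothesis. For the maximization version of $k$-\textsc{Correlation Clustering} we remove this dependence.
\end{abstract}

\section{Introduction}

Dense constraint satisfaction problems can be solved almost optimally without reading most of the input. The usual method is to sample a few variables, try all of their values, and extend each guess to a full assignment~\cite{V96,GGR98,AKK99}. For \textsc{Max-Cut} with additive error $\eps n^2$, a simple hybrid argument shows that guessing $\tilde O(1/\eps^3)$ values is enough~\cite{GGR98}. Mathieu and Schudy~\cite{MS08} reduced this number to $O(1/\eps^2)$ by a considerably harder analysis. Yaroslavtsev~\cite{Y14} added sampling to their greedy step and obtained running time $O(n/\eps^2)+2^{O(1/\eps^2)}$ for every fixed arity and alphabet.

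In this paper we show that a hybrid argument suffices for this running time as well, if the sample is chosen appropriately. The proof for all arities and alphabets is contained in Section~\ref{sec:main}, which depends on the rest of the paper only for the definition of the problem.

\subsection{Previous work}

Table~\ref{table:results} lists the running times closest to ours.

\paragraph{Combinatorial algorithms with sampling.}
Goldreich, Goldwasser and Ron~\cite{GGR98} split the vertices into $\Theta(1/\eps)$ blocks. They replace an optimal cut by a greedy one a block at a time, using a new sample of $\tilde O(1/\eps^2)$ vertices for each block. The method was extended to CSPs in~\cite{AE02,BHHS11}. This is the argument closest to ours. We take from it the hybrids, the implicit description of candidate solutions, and the final test that chooses among them.

The idea of guessing only $O(1/\eps^2)$ values and controlling the later greedy decisions by a martingale is due to~\cite{MS08}. Their analysis, which~\cite{Y14} adapts, processes the variables in random order. It extrapolates each partial solution to a fractional ``fictitious'' assignment, expands the objective around it, and bounds the error of extrapolation. Larger arities need a concentration lemma for multilinear forms. The running time of~\cite{Y14} also needs two nested samples and a sampling rate that changes with time. We use none of these devices.

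\paragraph{Subsampling.}
The optimal \emph{value} can be estimated from a random induced subinstance~\cite{AVKK03}. It was recently shown that $O(1/\eps^2)$ variables suffice, both for \textsc{Max-Cut}~\cite{BK26,He26} and for every fixed arity and alphabet~\cite{BW26}. These proofs use symmetrization and contraction inequalities. Bender and Krauthgamer~\cite{BK26} also recover a cut, by solving a linear program with more than $n$ variables. We neither use nor reprove these results.

\paragraph{Linear programming hierarchies.}
Sherali--Adams relaxations also give approximation schemes for dense instances~\cite{VM07,YZ14,MR16}. They involve all the variables and do not give sublinear time.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
 & \textsc{Max-Cut} & $r$-CSP with alphabet size $k$\\
\hline\hline
\cite{GGR98} & $n\cdot\tilde O(1/\eps^2)+2^{\tilde O(1/\eps^3)}$ & ---\\
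\hline
\cite{MS08} & $O(n^2)+2^{O(1/\eps^2)}$ & $O(n^r)+2^{O(1/\eps^2)}$ for fixed $k$\\
\hline
\cite{Y14} & $O(n/\eps^2)+2^{O(1/\eps^2)}$ & $O(nk^4/\eps^2)+2^{O(\log^2k/\eps^2)}$\\
\hline
This paper & $O(n/\eps^2)+2^{O(1/\eps^2)}$ & $O(nk\log k/\eps^2)+2^{O(\log^2k/\eps^2)}$\\
\hline
\end{tabular}
\caption{Time to construct a solution with additive error $O(\eps n^r)$, for fixed $r$. The exponent for~\cite{Y14} is the corrected one recorded in~\cite[footnote 2]{MR16}.}
\label{table:results}
\end{table}

\subsection{Related work in streaming algorithms}

Menand and Waingarten~\cite{MW26} use a sampled version of~\cite{MS08} to represent a near-optimal Euclidean cut implicitly in small space. Our probabilistic step follows a principle familiar from adversarially robust sampling~\cite{BY20}: a sample estimates a sum of adaptively chosen terms, provided that each term is fixed before we decide whether to sample it.

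\subsection{Our results and techniques}\label{sec:results}

Fix $r\ge2$, and let $n\ge r$, $k\ge2$ and $0<\eps\le1$. An \emph{$r$-CSP} has a payoff function $P_I:[k]^I\to[0,1]$ for each $r$-element set $I\subseteq[n]$, with $P_I=0$ if there is no constraint on $I$. For $x\in[k]^n$ write $x_I$ for its restriction to $I$, and put
\[
f(x)=\sum_I P_I(x_I),\qquad \OPT=\max_x f(x)\le n^r .
\]
The \emph{error} of $x$ is $\OPT-f(x)$. Reading a payoff, an arithmetic operation and drawing a uniform index each take unit time. Hidden constants depend only on $r$.\footnote{In~\cite{Y14} the input is a bounded array indexed by ordered tuples. Summing over the $r!$ orders and rescaling gives our form. Tuples with a repeated variable, and constraints of smaller arity, contribute $O(n^{r-1})$ in total. They can be ignored if $n\ge1/\eps$, and otherwise exhaustive search takes time $k^{O(1/\eps)}$.} Running times are worst-case. Errors are bounded in expectation, so by Markov's inequality the same asymptotic bounds hold with probability $0.99$.

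\begin{theorem}\label{thm:max-cut}
Given the adjacency matrix of a graph, a randomized algorithm finds a solution to \textsc{Max-Cut} with expected error $O(\eps n^2)$ in time $O(n/\eps^2)+2^{O(1/\eps^2)}$.
\end{theorem}

This follows by setting $r=k=2$ in the main theorem.

\begin{theorem}\label{thm:rcsp}
Given an $r$-CSP as above and an integer $t\ge1$, a randomized algorithm finds an assignment with expected error $O\big(n^r\sqrt{(\log k)/t}\big)$ in time $O(nkt)+k^{O(t)}$. The choices $t=\lceil1/\eps^2\rceil$ and $t=\lceil(\ln k)/\eps^2\rceil$ give, respectively,
\begin{enumerate}
\item[(a)] expected error $O(\eps\sqrt{\log k}\,n^r)$ in time $O(nk/\eps^2)+2^{O(\log k/\eps^2)}$;
\item[(b)] expected error $O(\eps n^r)$ in time $O(nk\log k/\eps^2)+2^{O(\log^2k/\eps^2)}$.
\end{enumerate}
\end{theorem}

Theorem~1.2 of~\cite{Y14} states error $O(\eps n^r)$ and time $O(nk^4/\eps^2)+2^{O(\log k/\eps^2)}$. If the constant in the error may depend on $k$, this follows from part~(a). If it may not, the printed exponent is too small. Manurangsi and Raghavendra~\cite[footnote 2]{MR16}, citing Yaroslavtsev, record that it should be $O(\log^2k/\eps^2)$, and the corrected statement follows from part~(b). We do not prove the printed bound with all constants independent of $k$. The hardness of free games~\cite{AIM14} rules it out, as we verify in Appendix~\ref{app:lower}.

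\begin{theorem}[Consequence of~\cite{AIM14}]\label{thm:lower}
Under the randomized exponential time hypothesis there is a constant $\eps_0>0$ such that no algorithm running in time polynomial in $n$ and $k$ has expected error at most $\eps_0n^2$ on all $2$-CSPs.
\end{theorem}

For the application made in~\cite{Y14}, the printed bound does hold uniformly in $k$. In $k$-\textsc{Correlation Clustering}~\cite{GG06}, each pair of vertices is marked similar or dissimilar. We seek a partition into at most $k$ clusters that agrees with as many marks as possible. Changing one estimate in the proof gives the following (Appendix~\ref{app:cc}).

\begin{theorem}\label{thm:cc}
Given the matrix of marks, a randomized algorithm finds a solution to the maximization version of $k$-\textsc{Correlation Clustering} with expected error $O(\eps n^2)$ in time $O(nk/\eps^2)+k^{O(1/\eps^2)}$. All constants are absolute.
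\end{theorem}

To describe the proof, start from an optimal assignment $x$ and replace $x_1,\dots,x_n$ in turn by greedy values $y_1,\dots,y_n$. An exact greedy step never lowers the objective, so all the loss comes from estimating payoffs on a sample. We want a small sample to serve for all $n$ steps. The obstacle is that the values $y_v$ then depend on the sample on which they are measured.

For \textsc{Max-Cut} we get around this with two independent samples. A vertex uses one to look at earlier vertices and the other to look at later ones. Whether $v$ belongs to the first sample is never consulted until $y_v$ has been fixed. The second sample is used only with the values $x_v$, which are not random. Every estimation error is therefore a sum of martingale differences. For arity $r$ we use $r$ independent samples, one for each position that the current variable can occupy in a sorted constraint. This way of splitting the sample is the only ingredient that we believe to be new.

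\section{Max-Cut}\label{sec:max-cut}

As a warm-up we show that guessing $O(1/\eps^2)$ bits suffices for \textsc{Max-Cut}. Let $A$ be the adjacency matrix, so that a cut $z\in\{\pm1\}^n$ has value $f(z)=\sum_{u<v}A_{uv}(1-z_uz_v)/2$. Let $1\le t\le n$. Form two sets $S^-$ and $S^+$ by putting each vertex in each set independently with probability $p=t/n$. A pair $\sigma$ of labelings $\sigma^\pm:S^\pm\to\{\pm1\}$ defines the cut
\begin{equation}\label{eq:cut}
y^\sigma_u=-\sign\Big(\sum_{v\in S^-,\,v<u}A_{uv}\sigma^-_v+\sum_{v\in S^+,\,v>u}A_{uv}\sigma^+_v\Big),\qquad \text{where }\sign(0)=1 .
\end{equation}

\begin{theorem}
$\E\big[\OPT-\max_\sigma f(y^\sigma)\big]\le n^2/\sqrt t$.
\end{theorem}

\begin{proof}
Fix an optimal cut $x$. Define $y_1,\dots,y_n$ in order by~\eqref{eq:cut}, using $\sigma^-_v=y_v$ and $\sigma^+_v=x_v$. Then $y$ is one of the cuts $y^\sigma$. Put
\[
g_u=\sum_{v<u}A_{uv}y_v+\sum_{v>u}A_{uv}x_v ,
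\]
and let $\hat g_u$ be the expression in parentheses in~\eqref{eq:cut}, divided by $p$. Turn $x$ into $y$ one coordinate at a time, in order. Step $u$ loses $(y_u-x_u)g_u/2$. This is at most $|g_u-\hat g_u|$, because $(y_u-x_u)\hat g_u\le0$.

Now toss the coins for $S^+$ first, and then the coins for $S^-$ in increasing order of vertices. The value $y_v$ is determined before the coin for $v\in S^-$ is tossed. Hence $\hat g_u-g_u$ is a sum of $n-1$ martingale differences, each of variance at most $1/p$. It follows that $\E|\hat g_u-g_u|\le\sqrt{n/p}=n/\sqrt t$. Summing over $u$ completes the proof.
\end{proof}

\section{Fast algorithm for $r$-CSPs}\label{sec:main}

In general we sample the other $r-1$ variables of a constraint, together with the position of the missing one.

\begin{definition}[Contexts]
A \emph{context} is a pair $c=(L,R)$ obtained by splitting a sorted $(r-1)$-element subset of $[n]$ into a prefix $L$ and a suffix $R$, either of which may be empty. It \emph{fits} a variable $u$, written $c\sim u$, if all elements of $L$ are smaller than $u$ and all elements of $R$ are larger. In that case $P_{c,u}(\alpha,a)$ denotes the payoff on $L\cup\{u\}\cup R$ when $u$ has value $a$ and the other variables have values $\alpha\in[k]^{L\cup R}$.
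\end{definition}

There are $N=r\binom n{r-1}\le2n^{r-1}$ contexts. The map $(L,R)\mapsto L\cup\{u\}\cup R$ is a bijection from the contexts that fit $u$ to the $r$-sets that contain $u$.

Consider a sample of contexts in which $c$ occurs $\xi_c$ times. A \emph{seed} $\sigma$ specifies values $\sigma_c\in[k]^{L\cup R}$ for each sampled context $c=(L,R)$. Different contexts need not agree on shared variables. Each seed defines an assignment $y^\sigma$ by
\begin{equation}\label{eq:rule}
y^\sigma_u=\argmax_{a\in[k]}\ \sum_{c\sim u:\ \xi_c>0}\xi_c\,P_{c,u}(\sigma_c,a),
\end{equation}
where ties go to the smallest value. Algorithm~\ref{alg:main} tests all seeds and expands the best one.\footnote{Line 1 needs only $\min(m,2t+1)$. Drawing this to within total variation distance $1/t$ takes time polynomial in $t$ and changes the expected error by at most $n^r/t$, so we treat the draw as exact.}

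\begin{algorithm}
\caption{Greedy choices from sampled contexts.}\label{alg:main}
\SetKwInOut{Input}{input}
\Input{An $r$-CSP with $n$ variables and alphabet $[k]$, an integer $t\ge1$.}
\DontPrintSemicolon
\BlankLine
\nl Draw $m$ from the Poisson distribution with mean $t$. If $m>2t$, output $(1,\dots,1)$ and stop.\;
\nl Draw $m$ independent uniform contexts, and let $\xi_c$ be the number of occurrences of $c$.\;
\nl Draw independent uniform $r$-sets $I_1,\dots,I_q$, where $q=\lceil t\ln(2tK)\rceil$ and $K=k^{2(r-1)t}$.\;
\nl For each seed $\sigma$ compute the score $\frac1q\sum_{j}P_{I_j}(y^\sigma_{I_j})$, evaluating~\eqref{eq:rule} only for $u\in I_1\cup\dots\cup I_q$.\;
\nl Output $y^\sigma$ for a seed with the highest score.\;
\end{algorithm}

Without the stopping rule in line 1, the counts $\xi_c$ are independent Poisson variables with mean $t/N$. This standard fact is the reason for making $m$ random.

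\begin{lemma}\label{lem:seed}
If the counts $\xi_c$ are independent Poisson variables with mean $p=t/N$, then
\[
\E\big[\OPT-\max_\sigma f(y^\sigma)\big]\le4n^r\sqrt{(\ln k)/t}.
\]
\end{lemma}

\begin{proof}
Fix an optimal assignment $x$. Define $y_1,\dots,y_n$ in order by~\eqref{eq:rule}, using for each context $c=(L,R)$ the values $\sigma_c=(y_L,x_R)$. This is not circular, since $L\subseteq[u-1]$ whenever $c\sim u$. Restricted to the sampled contexts, $\sigma$ is a seed and $y=y^\sigma$. So it suffices to bound $\E[f(x)-f(y)]$. For every $c\sim u$, sampled or not, put
\[
w_c(u,a)=P_{c,u}(\sigma_c,a)-P_{c,u}(\sigma_c,x_u)\in[-1,1],
\qquad\text{and let}\qquad
D_{u,a}=\sum_{c\sim u}(\xi_c-p)\,w_c(u,a).
\]

\emph{Step 1: telescoping.} Let $z^u=(y_1,\dots,y_u,x_{u+1},\dots,x_n)$, so that $z^0=x$ and $z^n=y$. Only payoffs on sets containing $u$ differ between $z^{u-1}$ and $z^u$. Thus $f(z^u)-f(z^{u-1})=\sum_{c\sim u}w_c(u,y_u)$. The choice of $y_u$ gives $\sum_{c\sim u}\xi_cw_c(u,y_u)\ge0$. Together these yield $p\,\big(f(z^{u-1})-f(z^u)\big)\le D_{u,y_u}$, and therefore
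\begin{equation}\label{eq:telescope}
f(x)-f(y)\le\frac1p\sum_{u=1}^n\max_aD_{u,a}.
\end{equation}

\emph{Step 2: revealing the sample.} For $c=(L,R)$ let $\ell(c)=\max L$, with $\max\emptyset=0$. Every context that fits $v$ has $\ell(c)<v$. By induction on $v$, the value $y_v$ is a function of the counts $\xi_c$ with $\ell(c)<v$. Hence $\sigma_c=(y_L,x_R)$ is a function of the counts $\xi_{c'}$ with $\ell(c')<\ell(c)$. Reveal all $N$ counts one at a time, in a fixed order in which $\ell$ is nondecreasing. Then $\sigma_c$, and with it every $w_c(u,a)$, is determined before $\xi_c$ is revealed.

\emph{Step 3: the exponential moment.} We may assume $t\ge\ln k$, since otherwise the claimed bound exceeds $\OPT$. Let $\lambda=\sqrt{(\ln k)/t}\le1$. For $|\theta|\le\lambda$ we have
\[
\E\,e^{\theta(\xi_c-p)}=e^{p(e^\theta-1-\theta)}\le e^{p\theta^2}\le e^{p\lambda^2}.
\]
By Step 2 we can apply this with $\theta=\lambda w_c(u,a)$, conditionally on the counts revealed before $\xi_c$. Doing so for each $c\sim u$, from last to first, gives $\E\,e^{\lambda D_{u,a}}\le e^{Np\lambda^2}=k$. By Jensen's inequality,
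\begin{equation}\label{eq:max}
\E\max_aD_{u,a}\le\frac1\lambda\ln\sum_{a\in[k]}\E\,e^{\lambda D_{u,a}}\le\frac{2\ln k}{\lambda}=2\sqrt{t\ln k}.
\end{equation}
Substituting this into~\eqref{eq:telescope} and using $1/p\le2n^{r-1}/t$ proves the lemma.
\end{proof}

It remains to account for the test and the running time.

\begin{proof}[Proof of Theorem~\ref{thm:rcsp}]
For the analysis, draw the contexts even if $m>2t$, so that Lemma~\ref{lem:seed} applies. By Chebyshev's inequality, $\Pr[m>2t]\le1/t$.

Fix a sample with $m\le2t$. It has at most $K$ seeds. The score of a seed $\sigma$ is an average of $q$ independent variables in $[0,1]$ with mean $f(y^\sigma)/\binom nr$. By Hoeffding's inequality and a union bound, all scores are within $1/\sqrt t$ of their means, except with probability at most $2Ke^{-2q/t}\le1/t$. When they are, the output has value at least $\max_\sigma f(y^\sigma)-2n^r/\sqrt t$. In either exceptional event the error is at most $n^r$. The expected error is therefore at most
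\[
n^r\left(4\sqrt{\frac{\ln k}t}+\frac2{\sqrt t}+\frac2t\right)=O\left(n^r\sqrt{\frac{\log k}t}\right).
\]

One evaluation of~\eqref{eq:rule} tries $k$ values against at most $2t$ contexts, in time $O(kt)$. Line 4 makes at most $Kqr$ evaluations, so lines 1--4 take time $k^{O(t)}$. Writing the output takes at most $n$ evaluations, or time $O(nkt)$.
\end{proof}

\section{Conclusion}

The sequential greedy process appears only in the proof of Lemma~\ref{lem:seed}. Algorithm~\ref{alg:main} can therefore be run in parallel as it stands: the seeds are scored separately, and the coordinates of the output are then computed separately. The winning seed and its sample occupy $O(t)$ words, are found in time $k^{O(t)}$, and give the value of any requested variable in time $O(kt)$.

We do not know whether the exponent $\log^2k/\eps^2$ in Theorem~\ref{thm:rcsp}(b) is optimal jointly in $k$ and $\eps$.

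\appendix

\section{Lower bound}\label{app:lower}

A \emph{free game} has question sets $X,Y$, answer sets $A,B$ and a payoff table $V:X\times Y\times A\times B\to[0,1]$, of size $M=|X||Y||A||B|$. Its value $\omega$ is the maximum of $\E_{x,y}V(x,y,a(x),b(y))$ over strategies $a:X\to A$ and $b:Y\to B$, where $x$ and $y$ are independent and uniform. The randomized exponential time hypothesis says that bounded-error algorithms for 3SAT need time exponential in the number of variables. Under this hypothesis, there is a constant $\delta>0$ such that every bounded-error algorithm estimating $\omega$ within $\pm\delta$ needs time $M^{\tilde\Omega(\log M)}$~\cite[Corollary 8]{AIM14}. The passage to dense CSPs is also noted there, and we spell it out in our normalization.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given a free game, duplicate answers so that both answer sets have size $k=\max(|A|,|B|,2)$. Create $|Y|$ variables for each question in $X$ and $|X|$ variables for each question in $Y$. This gives $n=2h$ variables, where $h=|X||Y|$. A copy of $x$ and a copy of $y$ have payoff $V(x,y,\cdot,\cdot)$, and all other pairs have payoff zero.

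An assignment $z$ defines randomized strategies, in which each player answers with the value of a uniform copy of the question. Their expected payoff is $f(z)/h^2$, so $f(z)\le\omega h^2$. Copying optimal strategies attains this bound. Hence $\OPT=\omega h^2$.

Let $\eps_0=\delta/12$. By Markov's inequality, an algorithm with expected error at most $\eps_0n^2=\delta h^2/3$ returns $z$ with $|f(z)/h^2-\omega|\le\delta$ with probability at least $2/3$. If it ran in time polynomial in $n$ and $k$, computing $f(z)$ would estimate $\omega$ in time polynomial in $M$, a contradiction.
\end{proof}

For fixed $\eps$, the time $O(nk^4/\eps^2)+2^{O(\log k/\eps^2)}$ is polynomial in $n$ and $k$. Under the hypothesis it therefore cannot be combined with error $O(\eps n^2)$ if all constants are independent of $k$.

\section{Omitted proofs}\label{app:cc}

\begin{proof}[Proof of Theorem~\ref{thm:cc}]
Here $r=2$ and $N=2n$. Up to an additive constant, the payoff of a pair $\{u,v\}$ with values $a,b$ is $s_{uv}\mathbf 1[a=b]$, where $s_{uv}=1$ for a similar pair and $s_{uv}=-1$ for a dissimilar one. We keep the notation and Steps 1 and 2 of Lemma~\ref{lem:seed}, and replace~\eqref{eq:max} by a second moment bound.

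A context $c$ now contains a single variable $v(c)$, with value $\sigma_c$. Fix $u$. Then $D_{u,a}=Z_a-Z_{x_u}$, where
\[
Z_a=\sum_{c\sim u}(\xi_c-p)\,s_{u\,v(c)}\,\mathbf 1[\sigma_c=a].
\]
By Step 2 the summands are martingale differences. Hence $\E Z_a=0$ for every $a$, and
\[
\sum_a\E Z_a^2=p\sum_{c\sim u}\sum_a\Pr[\sigma_c=a]\le pN=t .
\]
It follows that $\E\max_aD_{u,a}=\E\max_aZ_a\le\big(\sum_a\E Z_a^2\big)^{1/2}\le\sqrt t$. By~\eqref{eq:telescope}, the best seed has expected error at most $n\sqrt t/p=2n^2/\sqrt t$. The proof of Theorem~\ref{thm:rcsp} now bounds the expected error of Algorithm~\ref{alg:main} by $n^2(4/\sqrt t+2/t)$, with the same running time. Take $t=\lceil1/\eps^2\rceil$.
\end{proof}

\end{document}
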